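\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf F}

\title{Limits of Single-Server Acceleration in Distributed Stochastic
Optimization under Statistical Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods based on statistical similarity let one server process its own
$n$ samples, while workers holding the rest of $N\ge2n$ independent samples
only report gradients. We determine the best dimension-free guarantee for this
architecture when the losses are convex and Lipschitz, have Lipschitz Hessians,
and have an expectation minimized in the unit ball. In dimension exponential in
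$T\log(NT)$, every $T$-round method has worst-case error $\Omega(1/(T(n+T)))$,
even with randomization and unlimited computation at the server. Thus the gain
$1/n$ from the server's data cannot be combined with the accelerated rate
$1/T^2$. A first-order method matches the bound, up to the statistical error
$N^{-1/2}$, once $T$ is at least of order $\log\log n$. With $m$ equal nodes,
statistical accuracy in every dimension therefore takes
$\Theta(\min\{m/\sqrt N,N^{1/4}\})$ rounds, up to an additive
$O(\log\log N)$. A sample-reuse argument shows that the lower bound requires
superpolynomial dimension.
\end{abstract}

\section{Introduction}

This paper concerns the number of communication rounds needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{\F(x):=\E_\xi f(x,\xi)\}
\end{equation}
from $N$ independent samples stored on $m$ nodes. We call the problem
\emph{admissible} if $\F$ has a minimizer $x^*$ with $\|x^*\|\le1$ and every
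loss is convex with
\begin{equation}\label{eq:smooth}
|f(x,\xi)-f(y,\xi)|\le\|x-y\|,\qquad
\|\nabla^2f(x,\xi)-\nabla^2f(y,\xi)\|\le\|x-y\|.
\end{equation}
This is the setting of Sokolov et al.~\cite{sokolov} with its three constants
equal to one. Expanding the gradient along a step of length $2$ shows that
\eqref{eq:smooth} implies $\|\nabla^2f\|\le2$. The target is the statistical
accuracy $\E\F(x_T)-\F(x^*)=O(N^{-1/2})$, where $x_T$ is the output after $T$
rounds. We write $\F_\mu(x)=\F(x)+\frac\mu2\|x\|^2$. The letters $c,C$ denote
positive universal constants that may change between formulas.

\paragraph{Statistical similarity.}
A server with $n=N/m$ samples can substitute its local Hessian for the global
one. The analysis in~\cite{sokolov} takes the resulting error to be
$\widetilde O(\sqrt{d/n})$ and applies the accelerated inexact Newton
extragradient method (AINE). This gives
$\widetilde O(\max\{N^{1/7},(md)^{1/4}\})$ rounds, stated there as
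$\widetilde O(\max\{N^{1/7},m^{1/4}\})$ with $d$ treated as a constant. We ask
how far the bound can be improved without changing the roles of the nodes, and
what remains of it if no dependence on $d$ is allowed.

\paragraph{Single-server methods.}
In a \emph{single-server method}, the server holds $n\ge1$ of the $N\ge2n$
samples. It knows these $n$ losses completely, as functions on $\R^d$, and may
use randomness and unlimited computation. In each of $T\ge1$ rounds it
broadcasts at most $q$ points. It then receives the exact value and gradient,
at each point, of each of the other $N-n$ losses. At the end it outputs any
point $x_T$. Distributed AINE is such a method with $q=1$. Our upper bounds
also use $q=1$, and need only one sum of gradients per round.

\paragraph{The limit of acceleration.}
Accelerated minibatch SGD has optimization error $O(1/T^2)$~\cite{lan}. If the
local work rotates among the nodes, the error improves to $1/(nT^2)$, up to
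logarithmic factors~\cite{lee}. We prove that with a single server the optimal
dimension-free error is
\begin{equation}\label{eq:main}
\Theta\left(\frac1{T(n+T)}+\frac1{\sqrt N}\right)
\qquad\text{for }T\ge T_0:=2\lceil\log_2\log_2(4n)\rceil .
\end{equation}
The first term has the order of $\min\{1/(nT),1/T^2\}$. So the server can have
the factor $1/n$ or the second factor $1/T$, but not both.
Table~\ref{tab:main} gives the resulting round complexities.

\begin{table}[H]
\caption{Single-server methods with $q=1$ and $m\ge\sqrt N$ equal nodes.
Logarithmic factors in $N$ are omitted. The last two rows are both upper and
lower bounds.}\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Guarantee & Rounds & $T$ at $m=N^{4/7}$ & Largest $m$ at $T=N^{1/7}$\\ \hline
AINE~\cite{sokolov}, constant $d$ & $\max\{N^{1/7},m^{1/4}\}$ & $N^{1/7}$ & $N^{4/7}$\\ \hline
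Optimal, uniformly in $d$ & $\min\{m/\sqrt N,N^{1/4}\}$ & $N^{1/14}$ & $N^{9/14}$\\ \hline
Optimal, $N\le d\le N^{O(1)}$ & $\sqrt m/N^{1/4}$ & $N^{1/28}$ & $N^{11/14}$\\ \hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Optimization with the server's sample.}
The construction of~\cite{sokolov} builds on~\cite{agafonov}, which reaches
$T=\widetilde O(N^{1/6})$ with $m=N^{2/3}$. DiSCO~\cite{disco}, statistically
preconditioned acceleration~\cite{hendrikx} and gradient
sliding~\cite{kovalev} also use one local objective in every round. Lee et
al.~\cite{lee} instead pass a variance-reduced method from node to node. For
condition number $\kappa$ they need $\widetilde O(1+\sqrt{\kappa/n})$ rounds;
here $\kappa$ is of order $\sqrt N$. Jin et al.~\cite{jin} showed that
variance-reduced methods can reuse their samples across proximal subproblems,
provided that each subproblem is solved accurately and its solution is
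perturbed. This lets one server reach the same rate up to logarithmic factors,
including factors of $\log d$.

\paragraph{Lower bounds.}
Arjevani and Shamir~\cite{arjevani} prove round lower bounds for similar local
objectives, and point out that their instances do not arise from randomly
split data. The closest earlier lower bound is the
$\widetilde\Omega(\sqrt{\kappa/n})$ bound of~\cite{lee}, for random splits and
a class of first-order methods. For a single server, our bound raises this
order to $\min\{\kappa/n,\sqrt\kappa\}$. We know of no earlier lower bound that
separates a fixed server from a rotating one on independent samples.

The proof borrows several ideas. The use of extremal polynomials for quadratic
problems is classical~\cite{nemirovsky}. Replacing adaptive queries by Gaussian
vectors follows the block Krylov reduction of Chewi et al.~\cite{chewi}. The
passage from many variables to one is Minsky--Papert
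symmetrization~\cite{minsky}, and interpolation at squares appears in
\v{S}palek's dual polynomial for OR~\cite{spalek}.

\subsection{Our contribution}

\paragraph{A lower bound for single-server methods.}
The main result is Theorem~\ref{thm:lower}(a). It gives the first term
of~\eqref{eq:main} in dimension $d\ge q(NT)^{CT}$, so reusing the server's
samples brings no dimension-free gain. It also covers strongly convex
regularization. For $T\le n$, the logarithm of the error can then decrease only
in proportion to $\sqrt{\mu nT}$, apart from a term $O(\log(2nT))$.

\paragraph{Matching upper bounds.}
Theorem~\ref{thm:upper} attains~\eqref{eq:main}. Its method is
VRADA~\cite{song} run on fresh samples; we add a stability argument that
controls the noise in the workers' gradients without a logarithmic loss.
Theorem~\ref{thm:reuse} applies the idea of~\cite{jin} to our setting. We
include it to show that the large dimension in Theorem~\ref{thm:lower}(a)
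cannot be replaced by a polynomial one.

\section{Lower Bound under Statistical Similarity}

\begin{theorem}\label{thm:lower}
Consider any single-server method with $T$ rounds and at most $q$ points per
round.
\begin{enumerate}
\item[(a)] If $d\ge q(NT)^{CT}$, then for each $\mu\ge0$ there is an admissible
problem with
\[
\E\F_\mu(x_T)-\min\F_\mu\ \ge\ \frac{c}{T(n+T)}
\exp\left(-C\sqrt{\mu T(n+T)}\right).
\]
\item[(b)] If $d\ge CqT^3$, there is an admissible problem with
$\E\F(x_T)-\F(x^*)\ge c/(nT^2)$.
\end{enumerate}
\end{theorem}

Part (b) is the analogue in our model of the bound of~\cite{lee}. The idea of
part (a) is as follows. A direction that enters a loss with probability $p$ has
population curvature of order $p$, and the server misses it with probability
$(1-p)^n$. On the missed directions, the method is limited to polynomials of
degree $T$. Such polynomials can grow exponentially in $T$, so even directions
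missed with probability $e^{-T}$ constrain them. These have curvature about
$\min\{1,T/n\}$, and dividing by $T^2$ gives the bound.

\subsection{Randomly rotated losses}

Fix a convex $C^\infty$ function $\phi$ on $[0,\infty)$ that equals $t^2/2$ on
$[0,2]$ and is affine on $[3,\infty)$. The function $z\mapsto\phi(\|z\|)$ is
convex, and its first three derivatives are bounded independently of the
dimension. Hence $c_0\phi(\|z\|)$ satisfies~\eqref{eq:smooth} for a universal
$c_0\in(0,1]$. Given $y^\circ$ with $\|y^\circ\|\le1$ and a diagonal matrix
$0\preceq P\preceq I$, put
\[
g_P(y)=c_0\,\phi\bigl(\|P^{1/2}(y-y^\circ)\|\bigr).
\]
For any orthogonal $U$ and any distribution of $P$, the losses $g_P(U^\top x)$
form an admissible problem with $x^*=Uy^\circ$. Every loss is minimized at
$x^*$. Thus the regularized empirical minimizer also lies in the unit ball, as
assumed in~\cite{sokolov}.

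Fix diagonal matrices $P_1,\dots,P_N$ as above, the first $n$ of which belong
to the server. Let $W_0$ be the sum of the ranges of $P_1,\dots,P_n$. Let
$\mathcal A$ be the algebra generated by $I,P_{n+1},\dots,P_N$, and let
\[
\mathcal P_t=\{\psi(P_{n+1},\dots,P_N):\ \psi\text{ a polynomial},\
\deg\psi\le t,\ \psi(0)=0\}.
\]

\begin{lemma}\label{lem:span}
Let $U$ be a Haar-distributed orthogonal matrix and $Q=qT+1$. Run a
single-server method on the losses $g_{P_j}(U^\top x)$. On an extended
probability space there are independent standard Gaussian vectors
$\zeta_1,\dots,\zeta_Q\in\R^d$ such that almost surely
\[
U^\top x_T\in W_0+\mathcal P_Ty^\circ+\sum_{s=1}^Q\mathcal A\zeta_s .
\]
\end{lemma}

\begin{proof}
Condition on the random seed of the method, and assume that it uses exactly $q$
points per round. We expose $U$ gradually. The history records a subspace $W$
and the restriction $U|_W$, and it determines everything the method has seen.
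Given the history, $U$ is uniform among the orthogonal maps with this
restriction. By Haar invariance, two operations preserve this property:
\begin{enumerate}
\item[(i)] for $y$ determined by the history, expose $Uy$ and adjoin $y$ to $W$;
\item[(ii)] for $x$ determined by the history, expose $U^\top x$ and adjoin it
to $W$.
\end{enumerate}
We attach a Gaussian vector to each use of (ii). If $x\notin UW$, the component
of $U^\top x$ in $W^\perp$ has a direction $u$ that is uniform on the unit
sphere of $W^\perp$. Set $\zeta=\zeta'+\rho u$, where $\zeta'$ is standard
Gaussian in $W$ and $\rho$ has the $\chi$ distribution with $\dim W^\perp$
degrees of freedom, both drawn afresh. If $x\in UW$, draw $\zeta$ afresh. In
either case $\zeta$ is standard Gaussian given the past, and the new subspace
lies in $W+\R\zeta$. Recording $\zeta$ after the operation does not change the
conditional law of $U$.

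Start by exposing $U|_{W_0}$. This determines the server's losses, since for
$j\le n$ the function $g_{P_j}$ depends only on the projection onto $W_0$. In
each round, first apply (ii) to all the query points. For each resulting
$y=U^\top x$ and each $j>n$, the history now determines $g_{P_j}(y)$ and
$\nabla g_{P_j}(y)$. Applying (i) to these gradients determines the replies.

The gradient $\nabla g_{P_j}(y)$ is a multiple of $P_j(y-y^\circ)$. Moreover,
$P_jW_0\subseteq W_0$ because the matrices are diagonal. By induction, after
round $t$ we have
$W\subseteq W_0+\mathcal P_ty^\circ+\sum_{s\le qt}\mathcal A\zeta_s$. A last
use of (ii), for $x_T$, proves the claim.
\end{proof}

\subsection{A weighted polynomial inequality}

For integers $n\ge0$ and $T\ge1$, define
\begin{equation}\label{eq:nodes}
k=T+1,\qquad h=\frac1{8k(n+k)},\qquad p_i=(2i-1)^2h,\qquad
s_i=(1-p_i)^n\quad(1\le i\le k).
\end{equation}
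Then $h\le p_i\le1/2$. Since $1-p\ge e^{-2p}$ on $[0,1/2]$,
\begin{equation}\label{eq:survival}
s_i\ge\exp\left(-\frac{i(i-1)}k-\frac1{4k}\right)\ge e^{-k}.
\end{equation}

\begin{lemma}\label{lem:poly}
For every $\nu\ge0$ and every real polynomial $\Psi$ of degree at most $T$ with
$\Psi(0)=0$,
\[
\sum_{i=1}^ks_i\left(\Psi(p_i)-\frac{p_i}{p_i+\nu}\right)^2
\ge\frac25\,e^{-\pi\sqrt{\nu/h}} .
\]
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_k$ be the Lagrange basis for the nodes $p_i$. From
$p_j-p_i=4h(j-i)(j+i-1)$ we get
\[
b_i:=(2i-1)|\ell_i(0)|=\frac{((2k-1)!!)^2}{4^{k-1}(k-i)!\,(k+i-1)!}.
\]
Therefore $b_{i+1}/b_i=(k-i)/(k+i)\le e^{-2i/k}$. Also
$b_1=\prod_{j=2}^k\bigl(1+\frac1{4j(j-1)}\bigr)\le e^{1/4}$, so
$b_i\le e^{1/4-i(i-1)/k}$. By~\eqref{eq:survival} and $k\ge2$, this gives
$b_i^2/s_i\le e^{5/8}<2$.

The product formula $\cosh(\pi z/2)=\prod_{j\ge1}(1+z^2/(2j-1)^2)$ yields
\[
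|\ell_i(-\nu)|=|\ell_i(0)|\prod_{j\ne i}\left(1+\frac\nu{p_j}\right)
\le\frac{b_i}{2i-1}\cdot\frac{p_i}{p_i+\nu}\,e^{\frac\pi2\sqrt{\nu/h}} .
\]
The polynomial $r(p)=1-(p+\nu)\Psi(p)/p$ has degree at most $k-1$ and
$r(-\nu)=1$. Hence
\[
1=\sum_i\ell_i(-\nu)r(p_i)\le e^{\frac\pi2\sqrt{\nu/h}}
\sum_i\frac{b_i}{2i-1}\left|\frac{p_i}{p_i+\nu}-\Psi(p_i)\right| .
\]
Apply the Cauchy--Schwarz inequality and
$\sum_ib_i^2/(s_i(2i-1)^2)\le\pi^2/4<5/2$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the error averaged over a Haar-distributed $U$. The same bound then
holds for some fixed $U$.

\emph{The instance for (a).} Use~\eqref{eq:nodes} and set
\[
\Lambda=e^k(N/h)^T,\qquad M=\lceil16k\Lambda^2\rceil,\qquad D=8kMQ .
\]
Since $kMD\le q(NT)^{CT}\le d$, the coordinates can be partitioned into blocks
$(i,l)$, with $i\le k$ and $l\le M$, each of dimension at least $D$. Fix a unit
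vector $e_{il}$ in each block and put
\[
y^\circ_{il}=\sqrt{\frac h{2Mp_i}}\;e_{il},\qquad\text{so that}\quad
\|y^\circ\|^2=\frac12\sum_{i\le k}\frac1{(2i-1)^2}<1 .
\]
A random $P$ equals the identity on block $(i,l)$ with probability $p_i$ and is
zero there otherwise, independently over the blocks. Draw $P_1,\dots,P_N$
independently, and apply Lemma~\ref{lem:span} conditionally on them. Call a
block \emph{unseen} if $P_1,\dots,P_n$ all vanish on it. Let
$\omega^{il}\in\{0,1\}^{N-n}$ list the values of $P_{n+1},\dots,P_N$ on block
$(i,l)$.

\emph{First event.} We claim that with probability at least $3/4$, for all $i$
and all multilinear polynomials $\chi$ of degree at most $T$,
\begin{equation}\label{eq:gram}
\frac1M\sum_{l:\,(i,l)\text{ unseen}}\chi(\omega^{il})^2
\ge\frac{s_i}2\,\chi(p_i,\dots,p_i)^2 .
\end{equation}
Fix $i$. Under independent Bernoulli$(p_i)$ variables, these polynomials have
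the orthonormal basis
\[
\chi_S(\omega)=\prod_{j\in S}\frac{\omega_j-p_i}{\sqrt{p_i(1-p_i)}},
\qquad|S|\le T .
\]
It has at most $N^T$ elements, and $\chi_S^2\le h^{-T}$. The vectors
$X_l=s_i^{-1/2}\mathbf 1\{(i,l)\text{ unseen}\}(\chi_S(\omega^{il}))_S$ are
independent, with $\E X_lX_l^\top=I$ and $\|X_l\|^2\le\Lambda$. Thus
$\Sigma=M^{-1}\sum_lX_lX_l^\top$ satisfies
$\E\|\Sigma-I\|_{\rm F}^2\le\Lambda^2/M$. By Markov's inequality,
$\Sigma\succeq I/2$ except with probability $4\Lambda^2/M\le1/(4k)$. In that
case the left side of~\eqref{eq:gram} is at least
$\frac{s_i}2\E\chi^2\ge\frac{s_i}2(\E\chi)^2$, and
$\E\chi=\chi(p_i,\dots,p_i)$ by multilinearity. A union bound over $i$ proves
the claim.

\emph{Second event.} Let $Z_{il}$ be the span of the components of
$\zeta_1,\dots,\zeta_Q$ in block $(i,l)$. It is a uniformly random subspace of
dimension $Q$, so the projection of $e_{il}$ onto it has expected squared norm
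at most $Q/D$. With probability at least $1-2kMQ/D=3/4$,
\begin{equation}\label{eq:far}
\operatorname{dist}(e_{il},Z_{il})^2\ge\tfrac12\qquad\text{for all }(i,l).
\end{equation}

\emph{The error.} Put $\nu=\mu/c_0$ and
$y^\nu_{il}=\frac{p_i}{p_i+\nu}y^\circ_{il}$. If $\|y-y^\nu\|\le1$, then
$\|y-y^\circ\|\le2$, so every loss is quadratic on this ball. It follows that
$Uy^\nu$ minimizes $\F_\mu$, and that on the ball
\[
\F_\mu(Uy)-\min\F_\mu=\mathcal Q(y):=\frac{c_0}2\sum_{i,l}(p_i+\nu)
\|y_{il}-y^\nu_{il}\|^2 .
\]
On its boundary $\mathcal Q\ge c_0h/2$. By convexity,
$\F_\mu(Uy)-\min\F_\mu\ge\min\{\mathcal Q(y),c_0h/2\}$ for every $y$.

With probability at least $1/2$, both~\eqref{eq:gram} and~\eqref{eq:far} hold.
Assume this and let $y=U^\top x_T$. Every element of $\mathcal A$ acts on each
block as a scalar, and vectors in $W_0$ vanish on unseen blocks. So
Lemma~\ref{lem:span} gives one polynomial $\psi$, with $\deg\psi\le T$ and
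$\psi(0)=0$, such that
\[
y_{il}\in\psi(\omega^{il})\,y^\circ_{il}+Z_{il}
\qquad\text{on all unseen blocks.}
\]
Its arguments are binary, so we may take $\psi$ multilinear. It may depend on
all the data, which is allowed in~\eqref{eq:gram}. Put
$\Psi(p)=\psi(p,\dots,p)$. Using~\eqref{eq:far}, then~\eqref{eq:gram}, then
Lemma~\ref{lem:poly}, we obtain
\begin{align*}
\mathcal Q(y)&\ge\frac{c_0h}8\sum_i\frac1M\sum_{l:\,(i,l)\text{ unseen}}
\left(\psi(\omega^{il})-\frac{p_i}{p_i+\nu}\right)^2\\
&\ge\frac{c_0h}{16}\sum_is_i\left(\Psi(p_i)-\frac{p_i}{p_i+\nu}\right)^2
\ge\frac{c_0h}{40}\,e^{-\pi\sqrt{\nu/h}} .
\end{align*}
The expected error is at least half of the last quantity. Since $1/h$ is of
order $T(n+T)$, part (a) follows.

\emph{Part (b).} Define $h$ and $p_i$ by~\eqref{eq:nodes} with $0$ in place of
$n$. Take $M=1$, $D=8kQ$ and $y^\circ$ as above; this needs only
$kD\le CqT^3$ coordinates. Let $\bar P$ act as $p_iI$ on block $i$. Let
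$P=\bar P$ with probability $1/(2n)$ and $P=0$ otherwise. With probability at
least $1/4$, we have both $W_0=\{0\}$ and~\eqref{eq:far}. Every element of
$\mathcal P_T$ has the form $\Psi(\bar P)$ with $\deg\Psi\le T$ and
$\Psi(0)=0$. On this event, Lemmas~\ref{lem:span} and~\ref{lem:poly} give
\[
\|\bar P^{1/2}(U^\top x_T-y^\circ)\|^2\ge\frac h4\sum_i(\Psi(p_i)-1)^2
\ge\frac h{10}.
\]
Hence $\F(x_T)-\F(x^*)\ge c_0h/(40n)$, where $h=1/(8k^2)$.
\end{proof}

\section{Matching Single-Server Methods}

We use two published results. Let $G$ be convex with $H$-Lipschitz gradient,
and suppose that unbiased gradient estimates with variance at most $\sigma^2$
are available.
\begin{enumerate}
\item[(A)] If $G$ has a minimizer in the unit ball, then $t$ estimates suffice
for expected error $C(H/t^2+\sigma/\sqrt t)$~\cite{lan}.
\item[(B)] Suppose $G$ is $\nu$-strongly convex, its minimizer lies in a known
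ball centered at $0$, and $G(0)-\min G\le V$. Then
$C(\sqrt{H/\nu}\,\log(2+V/\varepsilon)+\sigma^2/(\nu\varepsilon))$ estimates
suffice for expected error $\varepsilon$, with all queries and the output in
that ball~\cite{ghadimi}.
\end{enumerate}

The server's local work is one epoch of accelerated variance
reduction~\cite{katyusha,song}. We state it for an objective
$\Phi=\E\varphi(\cdot,\xi)$ whose components are convex with $H$-Lipschitz
gradients. Let $x^\star$ minimize $\Phi$, and let $\Delta=\Phi-\Phi(x^\star)$.

\begin{algorithm}[H]
\caption{One epoch at the server}\label{alg:epoch}
\begin{algorithmic}[1]
\Require points $x,v$, an estimate $g$ of $\nabla\Phi(x)$, samples
$\xi_0,\dots,\xi_{K-1}$, parameters $\alpha,\eta$
\State $u_0\gets v$, $y_0\gets(1-\alpha)x+\alpha v$
\For{$s=0,\dots,K-1$}
\State $u_{s+1}\gets u_s-\eta\,(\nabla\varphi(y_s,\xi_s)-\nabla\varphi(x,\xi_s)+g)$
\State $y_{s+1}\gets(1-\alpha)x+\alpha u_{s+1}$
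\EndFor
\State \Return $x^+=\frac1K\sum_{s=1}^Ky_s$ and $v^+=u_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:epoch}
Fix $x,v$, $\alpha\in(0,1)$ and $0<\eta\le(1-\alpha)/(2H\alpha)$. Suppose that
the samples and $e=g-\nabla\Phi(x)$ are independent, $\E e=0$ and
$\E\|e\|^2\le\sigma^2$. Then
\[
\E\left[\Delta(x^+)+\frac\alpha{2\eta K}\|v^+-x^\star\|^2\right]
\le(1-\alpha)\Delta(x)+\frac\alpha{2\eta K}\|v-x^\star\|^2
+\alpha\eta K\sigma^2 .
\]
\end{lemma}

\begin{proof}
Write the step as $d_s=u_{s+1}-u_s=-\eta(\nabla\Phi(y_s)+\delta_s+e)$, and put
\[
B_s=\Phi(x)-\Phi(y_s)-\langle\nabla\Phi(y_s),x-y_s\rangle,\qquad
R_s=\|u_s-x^\star\|^2 .
\]
Given $e$ and the earlier samples, $\delta_s$ is centered, and cocoercivity of
the components bounds its second moment by $2HB_s$. Smoothness and convexity
give
\[
\Delta(y_{s+1})\le(1-\alpha)(\Delta(x)-B_s)
+\alpha\langle\nabla\Phi(y_s),u_{s+1}-x^\star\rangle
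+\frac{H\alpha^2}2\|d_s\|^2 .
\]
The inner product equals
\[
\frac{R_s-R_{s+1}-\|d_s\|^2}{2\eta}-\langle\delta_s,d_s\rangle
-\langle\delta_s,u_s-x^\star\rangle-\langle e,u_{s+1}-x^\star\rangle .
\]
Since $H\alpha\le1/(2\eta)$, the terms containing $d_s$ contribute at most
$\alpha\eta\|\delta_s\|^2$ to the bound. The conditional mean of this is at
most $(1-\alpha)B_s$. Therefore
\[
\E\Delta(y_{s+1})\le(1-\alpha)\Delta(x)+\frac\alpha{2\eta}\E(R_s-R_{s+1})
-\alpha\E\langle e,u_{s+1}-x^\star\rangle .
\]
Let $u_s^0$ be the iterates with the same samples and $e=0$. They are
independent of $e$. The map
$u\mapsto u-\eta\nabla\varphi((1-\alpha)x+\alpha u,\xi)$ is a gradient step for
a convex function with $H\alpha$-Lipschitz gradient, so it is nonexpansive.
Thus $\|u_{s+1}-u^0_{s+1}\|\le\eta K\|e\|$, and
$|\E\langle e,u_{s+1}-x^\star\rangle|\le\eta K\sigma^2$. Average over $s$ and
use convexity of $\Delta$.
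\end{proof}

\begin{theorem}\label{thm:upper}
For $T\ge T_0$ there is a single-server method with $q=1$ such that, for every
admissible problem in every dimension,
\[
\E\F(x_T)-\F(x^*)\le C\left(\frac1{T(n+T)}+\frac1{\sqrt N}\right).
\]
\end{theorem}

\begin{proof}
If $T>n$, split the workers' samples into $t=\min\{T,N-n\}$ batches of size
$\lfloor(N-n)/t\rfloor$ and apply (A). The error is $O(1/T^2+1/\sqrt N)$.

Let $T\le n$. In each round, the workers average the gradients at the current
point $x$ over $\lfloor(N-n)/T\rfloor$ unused samples, so $\sigma^2\le4T/N$.
The server then runs Algorithm~\ref{alg:epoch} on $K=\lfloor n/T\rfloor$ unused
samples of its own. For $A_0>0$ and $0<\gamma\le K/(2H)$, round $t$ uses
\[
a_t=\sqrt{\gamma A_{t-1}},\qquad A_t=A_{t-1}+a_t,\qquad
\alpha=a_t/A_t,\qquad\eta=a_t/K .
\]
These values satisfy the hypothesis of Lemma~\ref{lem:epoch}. Multiply its
conclusion by $A_t$ and sum over the rounds. Since
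$\sum_{j\le t}a_j^2\le t\gamma A_t$,
\begin{equation}\label{eq:telescope}
\E\Delta(x_t)\le\frac{A_0\Delta(x_0)+\frac12\|v_0-x^\star\|^2}{A_t}
+t\gamma\sigma^2 .
\end{equation}
The numbers $w_t=A_t/\gamma$ obey $w_t=w_{t-1}+\sqrt{w_{t-1}}$. Consequently,
\begin{equation}\label{eq:growth}
w_t\ge\sqrt{w_{t-1}},\qquad\text{and}\qquad
\sqrt{w_t}\ge\sqrt{w_{t-1}}+\tfrac13\quad\text{if }w_{t-1}\ge\tfrac12 .
\end{equation}
Take $\Phi=\F$, $H=2$, $x_0=v_0=0$, $\gamma=\min\{K/4,\sqrt N/T^2\}$ and
$A_0=\min\{1,\gamma\}$. Then $w_0\ge1/n$, so~\eqref{eq:growth} gives first
$w_{T_0/2}\ge1/2$ and then $w_T\ge T^2/36$. Using $\Delta(0)\le1$ and
$K\ge n/(2T)$, we conclude that
\[
\E\Delta(x_T)\le\frac{54}{\gamma T^2}+\frac{4\gamma T^2}N
\le\frac{432}{nT}+\frac{58}{\sqrt N}.\qedhere
\]
\end{proof}

\subsection{Restarts for strongly convex objectives}

For $\mu n\le T\le n$, restarts attain the exponent in
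Theorem~\ref{thm:lower}(a) up to a constant factor, until the sampling error
dominates.

\begin{corollary}\label{cor:restart}
Let $0<\mu\le1$ and $\mu n\le T\le n$. There is a single-server method with
$q=1$ such that, for every admissible problem,
\[
\E\F_\mu(x_T)-\min\F_\mu\le2^{1-\sqrt{\mu nT}/14}
+\frac{14\sqrt{\mu nT}}{\mu N}.
\]
\end{corollary}

\begin{proof}
Keep the batches of the preceding proof. Take $\Phi=\F_\mu$, $H=3$,
$\gamma=K/6$ and $A_0=1/\mu$, so that $w_0\ge6$. Restart with $v=x$ every
$t_0=\lceil3\sqrt{w_0}\rceil\le4/\sqrt{\mu\gamma}$ rounds.
By~\eqref{eq:growth}, $A_{t_0}\ge4A_0$. By strong convexity, the numerator
in~\eqref{eq:telescope} is at most $2A_0\Delta(x_0)$. So a stage turns expected
error $E$ into at most $E/2+t_0\gamma\sigma^2$. Starting from $\Delta(0)\le1$,
the last complete stage has error at most
$2^{1-T/t_0}+8t_0\gamma T/N$. Now use $n/(12T)\le\gamma\le n/(6T)$.
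\end{proof}

\subsection{Reusing the server's sample in moderate dimension}

\begin{theorem}\label{thm:reuse}
There is a single-server method with $q=1$ that has expected error at most
$C/\sqrt N$ on every admissible problem in dimension $d$ and uses
\[
T\le C\log N\,\log(dN)\left(1+\sqrt{\frac{\sqrt N\log(dN)}n}\right)
\]
rounds.
\end{theorem}

\begin{proof}
We follow the reuse principle of~\cite{jin}. Put $J=\lceil C\log(dN)\rceil$ and
$K=\lfloor n/J\rfloor$. If $K<16$, then (A) with $\lceil N^{1/4}\rceil$ batches,
or $N-n$ if this is smaller, meets the bound. Assume $K\ge16$. Let
$\mu=N^{-1/2}$ and
\[
F(x)=\frac1N\sum_{j=1}^Nf(x,\xi_j)+\frac\mu2\|x\|^2 .
\]
Its minimizer satisfies $\|x_F^*\|\le\sqrt N$ and, by
stability~\cite[Corollary~13.8]{ssbd},
$\E\F(x_F^*)-\F(x^*)\le\mu/2+4/(\mu N)$. Since $\F$ is $1$-Lipschitz, it is
enough to achieve $\E\|x_T-x_F^*\|\le4/\sqrt N$.

We may assume that $\xi_1,\dots,\xi_N$ are assigned to the nodes by an
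independent uniform permutation. Condition on $\xi_1,\dots,\xi_N$. One round
evaluates $\nabla F$, which does not depend on the permutation. As
in~\cite{lee}, the server can form a list $S$ of $n$ independent uniform draws
from all $N$ samples. Namely, after using $r$ of its samples, it repeats a
uniformly chosen one of them with probability $r/N$, and otherwise takes its
next sample.

Let $\lambda=\max\{\mu,16/K\}\le1$ and
$G(z)=\min_y\{F(y)+\frac\lambda2\|y-z\|^2\}$, with the minimum attained at
$y^*(z)$. The envelope $G$ is $\mu/2$-strongly convex and is minimized at
$x_F^*$. Its gradient $\lambda(z-y^*(z))$ is $\lambda$-Lipschitz, and
$G(0)-\min G\le1/(2\mu)$.

Fix $z$ with $\|z\|\le\sqrt N$. Starting at $z$, run $J$ epochs on the inner
problem with $H=4$, $\alpha=1/2$, $\eta=1/8$, $v=x$ and exact $g$. Epoch $j$
uses the $j$th group of $K$ entries of $S$. By Lemma~\ref{lem:epoch}, each
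epoch multiplies the expected gap by at most $1/2+4/(K\lambda)\le3/4$. The
initial gap is at most $2/\lambda$, because $\|\nabla F(z)\|\le2$. If $\hat y$
is the result and $\hat g(z,S)=\lambda(z-\hat y)$, then
\begin{equation}\label{eq:fixed}
\E_S\|\hat g(z,S)-\nabla G(z)\|\le2(3/4)^{J/2}.
\end{equation}

Run (B) on $G$ in the ball of radius $\sqrt N$, with $\varepsilon=N^{-3/2}$ and
$\sigma=1/N$. It makes $t\le C\sqrt{\lambda/\mu}\log N$ queries. Answer each
query $z$ by $\hat g(z,S)+\tau\zeta$, where $\tau=1/(N\sqrt d)$ and $\zeta$ is a
fresh standard Gaussian vector. This takes $tJ$ rounds, as claimed.

Compare this with the ideal run, whose answers are $\nabla G(z)+\tau\zeta$. By
(B) and strong convexity, the ideal output is within $2/\sqrt N$ of $x_F^*$ in
expectation. Given $S$, couple the answers of the two runs maximally for as
long as they agree. Two Gaussians with covariance $\tau^2I$ and means $a,b$ are
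at total variation distance at most $\|a-b\|/(2\tau)$. The ideal queries are
independent of $S$, so~\eqref{eq:fixed} applies to them. The runs therefore
differ with probability at most $t(3/4)^{J/2}/\tau$, which is at most $1/N$ if
the constant in $J$ is large enough. Both outputs lie in the ball, so this
event adds at most $2/\sqrt N$ to the expected distance.
\end{proof}

\section{Application to the Communication--Parallelization Trade-off}

The second term of~\eqref{eq:main} is the usual statistical limit. To check it
within the admissible class, take
$f(x,\xi)=\frac{c_0}2(\theta\phi(|x_1|)-\xi x_1)$ with $\xi\in\{-1,1\}$,
$\E\xi=\pm\theta$ and $\theta=1/(4\sqrt N)$. By Pinsker's inequality, the two
laws of the $N$ samples are within $1/3$ in total variation. Under one of them,
the first coordinate of the output fails to have the sign of $\E\xi$ with
probability at least $1/3$, and this costs at least $c_0\theta/4$. Together
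with Theorems~\ref{thm:lower} and~\ref{thm:upper}, this proves~\eqref{eq:main}.

\begin{corollary}\label{cor:rounds}
Fix a sufficiently large universal constant $C_*$. Let $T^*$ be the least
number of rounds in which single-server methods with $q=o(d)$ guarantee expected
error $C_*/\sqrt N$ for all admissible problems in all dimensions. Then
\[
c\min\left\{\frac{\sqrt N}n,N^{1/4}\right\}\le T^*\le
C\min\left\{\frac{\sqrt N}n,N^{1/4}\right\}+T_0 .
\]
\end{corollary}

\begin{proof}
For large $d$, Theorem~\ref{thm:lower}(a) with $\mu=0$ forces
$T(n+T)\ge c\sqrt N$. Conversely, Theorem~\ref{thm:upper} gives the required
error when $T(n+T)\ge\sqrt N$ and $T\ge T_0$.
\end{proof}

Setting $n=N/m$ gives the second row of Table~\ref{tab:main}. The third row
follows from Theorems~\ref{thm:lower}(b) and~\ref{thm:reuse}.

For $m=N^a$ with fixed $a<2/3$, the rate $\max\{N^{1/7},m^{1/4}\}$
of~\cite{sokolov} can be improved by a power of $N$, in every dimension and
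without Hessians. For $2/3<a<1$, no single-server method with $q=o(d)$ attains
that rate uniformly in $d$. This does not contradict~\cite{sokolov}, whose
similarity bound contains $d$. The two regimes meet at $m=N^{2/3}$ and
$T=N^{1/6}$, the values obtained in~\cite{agafonov}. For $m\ge N^{3/4}$,
accelerated minibatch SGD is already optimal, although it ignores the server's
data.

The bounds also quantify the suggestion in~\cite{sokolov} to enlarge the
server's sample. For $T_0\le T\le cN^{1/4}$, a server sample of order
$\sqrt N/T$ is necessary and sufficient for statistical accuracy in every
dimension. Finally, suppose that a fixed set of $s\le m/2$ equal nodes may
process their data freely. Merging them into one server gives the lower bound
$c/(T(sn+T))$. For large $n$, a dimension-free optimization error
$O(1/(nT^2))$ thus requires $s=\Omega(T)$ such nodes, as used by the rotation
in~\cite{lee}.

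\section{Conclusion}

For admissible problems and $T\ge T_0$, the optimal dimension-free error of
single-server methods is of order $1/(T(n+T))+1/\sqrt N$. It is attained by a
method that uses each sample in only one round. Reusing the server's sample
gives a faster rate in polynomial dimension, but the lower bound shows that
this gain must depend on the dimension.

Two gaps remain in our results. We have not determined the exact dependence on
$d$ between polynomial dimension and $(NT)^{CT}$. Corollary~\ref{cor:rounds}
also leaves an additive term of order $\log\log n$.

\end{document}
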